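# Worst-Case Non-Coherent Active Device Identification: A $k^{4/3}$ Law for Massive Random Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station without channel knowledge can identify $k$ active devices out of $\ell$ from $O(k\log\ell)$ uses of a fast Rayleigh fading channel, provided the active set is uniformly random. We determine the cost when one fixed set of preambles must work for every active set, as is needed when activity is arbitrarily correlated or is steered by an attacker. For $k=\Theta(\ell^\alpha)$, the minimum number of channel-uses is $\Theta(k^{4/3}(\log\log k)^{2/3})$ if $0<\alpha\le 3/4$, and $\Theta(\ell\log\ell)$ if $3/4<\alpha<1$. The converse covers all preambles and all receivers, and for $\alpha<3/4$ it holds with unlimited power. On-Off Keying (OOK), a one-bit energy detector and a polynomial-time decoder attain it. The penalty appears once $k$ exceeds about $\log^2\ell$, and disappears if a constant fraction of misdetections is allowed. We also find the cost, up to logarithmic factors, for every coherence time and every number of receive antennas.

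## I. Introduction

In massive machine-type communications (mMTC), a few devices from a large population wake up and request the channel. The base station (BS) must identify them quickly. When the devices hop in frequency to resist jamming, the channel cannot be estimated, and identification has to be non-coherent.

Robin and Erkip [1] modeled this task as group testing (GT) over a fast Rayleigh fading many-access channel (MnAC), with OOK preambles and a one-bit energy detector. They characterized the minimum user identification cost, a notion due to Chen *et al.* [2], for $k=\Theta(1)$. They also gave a lower bound of order $k\log\ell$ for $k=\Theta(\ell^\alpha)$. Simple decoders and feedback are treated in [3], [4], and sharp thresholds for noisy GT in [5]. For block fading, Fengler *et al.* [6] showed that a large antenna array can identify nearly $T^2$ devices from one block of length $T$. Ramesh *et al.* [7] showed that dense Gaussian preambles need on the order of $(k/T)^2\log\ell$ blocks when $T$ lies between about $\log\ell$ and $k/2$.

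Although security motivates the model of [1], its error probability is averaged over a uniformly random active set. Sensors, however, are triggered by common events, and an attacker who knows the preambles may be able to choose which devices wake up. A guarantee in these situations must hold for every active set. Maximal and average error are known to give different capacity regions in multiple access [8]. The cost of a worst-case guarantee is understood for two classical channels. On the Boolean OR channel, the length rises from about $k$ to about $k^2$, ignoring logarithms [9]–[11]. On the coherent Gaussian channel it stays about $k$ [12]. For non-coherent fading we know of no earlier result that locates the cost between these extremes.

In this paper, we show that the exponent for non-coherent fading is $4/3$. Our contributions are as follows.

- We determine the exact order of the worst-case cost for every $0<\alpha<1$, including a factor $(\log\log k)^{2/3}$ (Theorem 1). No modulation, power control or receiver can improve it.
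- We give nearly matching bounds for all $k\le\sqrt\ell$ and for partial recovery (Theorem 2).
- We give a polynomial-time scheme that attains the upper bounds with OOK and one-bit energy detection. We also show that the i.i.d. scheme of [1] attains the exponent $4/3$ after its two parameters are retuned.
- For coherence time $T$ and $M$ antennas, we show that the cost is $T+k/T+\min\{\ell/\sqrt M,\ k^{4/3}M^{-2/3}T^{-1/3}\}$ up to logarithmic factors (Theorem 3).

Section II gives the model. Section III states Theorems 1 and 2 and proves their converses. Section IV presents the schemes. Section V treats general $T$ and $M$, and Section VI concludes.

## II. System Model

### A. Network model

There are $\ell$ devices. An unknown set $A$ of $k$ of them is active, where $2\le k\le\ell/2$. The BS has $M$ antennas. Identification lasts $N\ge1$ fading blocks of $T$ channel-uses each, so its length is $n=NT$.

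Device $i$ has a fixed preamble $(x_1^i,\dots,x_N^i)$ with $x_b^i\in\mathbb C^T$. Each entry has squared modulus at most $P$. In block $b$ the BS receives

$$S_b=\sum_{i\in A}x_b^i\,(h_b^i)^{\top}+W_b\in\mathbb C^{T\times M}.$$

All entries of the fading vectors $h_b^i$ and noise matrices $W_b$ are independent $\mathcal{CN}(0,1)$ variables, unknown to everyone. The columns of $S_b$ are therefore independent centered Gaussian vectors with covariance

$$\Sigma_b(A)=I+\sum_{i\in A}x_b^ix_b^{i*}.$$

We write $\mathbb P_A$ for the law of the whole output. The model of [1] is the case $T=M=1$ with entries in $\{0,\sqrt P\}$, in which the BS keeps only the bits $Z_t=\mathbf 1\{|S_t|^2>\gamma\}$.

### B. Problem formulation

**Definition 1 (Activity detection).** A detector maps $(S_1,\dots,S_N)$ to a set $\hat A$ of $k$ devices.

**Definition 2 (Worst-case error).** For an integer $d\ge0$, the worst-case error with $d$ allowed misdetections is $\max_{|A|=k}\mathbb P_A(|A\setminus\hat A|>d)$.

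**Definition 3 (Worst-case user identification cost).** Fix $\epsilon\in(0,1)$. The cost $n_d^*$ is the least $n$ for which some preambles and detector have worst-case error at most $\epsilon$. Exact recovery is the case $d=0$.

Logarithms are natural. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\epsilon$ and $P$. Outside Section V they may also depend on $T$, $M$ and, where $k=\Theta(\ell^\alpha)$ is assumed, on $\alpha$ and the implied constants.

We use Hoeffding's inequality and the usual Chernoff bounds. In particular, a sum $X$ of independent indicators satisfies $\Pr(X\ge x)\le2^{-x}$ for $x\ge6\,\mathbb EX$. We also use the Bhattacharyya bound for maximum likelihood (ML) detection:

$$\mathbb P_A(\hat A\ne A)\le\sum_{A'\ne A}e^{-d_{\rm B}(A,A')},\qquad d_{\rm B}(A,A')=-\ln\int\sqrt{d\mathbb P_A\,d\mathbb P_{A'}}.\tag{1}$$

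### C. GT model and masking

We first explain the exponent informally. In Boolean GT, one interferer in a slot hides a device completely. Under fading, $v$ interferers hide it only partly: its presence changes the mean energy by a fraction $1/v$, which gives a divergence of about $v^{-2}$.

Suppose a device is On in $w$ slots. An attacker can choose the other active devices so that each of these slots has $k/w$ interferers. The total divergence is then $w^3/k^2$, so we need $w\gtrsim k^{2/3}$. Even without an attacker, a typical slot has $kw/n$ interferers, and this number must be $O(\sqrt w)$. Hence $n\gtrsim k\sqrt w\gtrsim k^{4/3}$.

The factor $(\ln\ln k)^{2/3}$ arises because the same interferers can hide $(\ln k)^c$ devices at once. The BS then needs divergence of order $\ln\ln k$ to tell which of them is active.

## III. Worst-Case User Identification Cost

Throughout this section the preambles are arbitrary.

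### A. Reduction to hidden devices

For $i\notin B$, define

$$\tau_b(i|B)=x_b^{i*}\Sigma_b(B)^{-1}x_b^i,\qquad \sigma_b(i|B)=\frac{\tau_b(i|B)}{1+\tau_b(i|B)}.$$

Thus $\tau_b\le PT$ is the signal-to-interference-plus-noise ratio of device $i$ when $B$ is active. If $J$ is disjoint from $B\cup\{i\}$, the formula for a minimum-norm solution gives

$$\tau_b(i|B\cup J)=\min\Big\{z^*\Sigma_b(B)^{-1}z+\sum_{u\in J}|c_u|^2:\ x_b^i=z+\sum_{u\in J}c_ux_b^u\Big\}.\tag{2}$$

In particular, $\tau_b(i|B)$ cannot increase when $B$ grows. For a set $Q$ and $i\in Q$, the rank-one update formulas give

$$\sum_{u\in Q}\sigma_b(u|Q\setminus u)=\operatorname{tr}\big(I-\Sigma_b(Q)^{-1}\big)\le T,\qquad \frac{\det\Sigma_b(Q\setminus i)}{\det\Sigma_b(Q)}=1-\sigma_b(i|Q\setminus i).\tag{3}$$

The divergence caused by device $i$ is

$$K(i|B):=D(\mathbb P_{B\cup\{i\}}\|\mathbb P_B)=M\sum_b\phi\big(\tau_b(i|B)\big),\tag{4}$$

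where $\phi(\tau)=\tau-\ln(1+\tau)$ is increasing and at most $\min\{\tau,\tau^2/2\}$.

**Lemma 1.** *Let $d\le k/16$, let $s\ge2$ be an integer, and let $j=(4d+1)s\le\ell/2$. Suppose that $|B|\le k/2$ and that $j$ devices outside $B$, called targets, satisfy $K(i|B)\le\kappa$. If the worst-case error is at most $\epsilon$, then*

$$\kappa\ge\tfrac{1-\epsilon}{2}\ln s-\ln2.$$

*Proof.* Put $m=4d+1\le k/2$. Enlarge $B$ to size $k-m$ with non-targets, and split the targets into $m$ groups of size $s$. Let $A$ consist of $B$ and one independent uniform member of each group.

Fix a group and condition on the choices in the others. By (4) and monotonicity, the $s$ possible output laws are each within divergence $\kappa$ of one common law. The output therefore carries at most $\kappa$ nats about the choice in this group. By Fano's inequality, $\hat A$ agrees with $A$ on the group with probability at most $(\kappa+\ln2)/\ln s$.

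With probability at least $1-\epsilon$ we have $|A\triangle\hat A|\le2d$, and then at least $m-2d\ge m/2$ groups agree. Comparing expectations proves the claim. ∎

### B. Masking one block at a time

The next lemma replaces the slot counting of Section II-C by a statement about arbitrary signals. It uses two known ideas: the exchangeability bound on leverage scores [13], and determinant maximization as in optimal design [14]. Set

$$a=16n/k.$$

**Lemma 2.** *For every integer $L\ge1$, there are disjoint device sets $\mathcal P$ and $G$ with $|G|\ge\ell/4$, and a set $B_0\subseteq\mathcal P$ with $|B_0|\le k/4$, such that every $i\in G$ has the following properties.*

*(a) $\sum_b\sigma_b(i|B_0)\le a$.*

*(b) There are sets $R_b(i)\subseteq\mathcal P$ of size at most $2LT$, and a set $X_i$ of blocks, such that*

$$\tau_b(i|R_b(i))\le\frac1L\ \text{ for } b\notin X_i,\qquad \sum_{b\in X_i}\sigma_b(i|R_b(i))\le\frac{8n}{\ell}.$$

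*Proof.* Choose uniformly a set $\mathcal P$ of size $\lfloor\ell/2\rfloor$, a subset $B_0$ of size $\lfloor k/4\rfloor$, and a device $i\notin\mathcal P$. Given $B_0\cup\{i\}$, the device $i$ is uniform in this set. By (3), the sum in (a) has mean at most $n/(|B_0|+1)\le4n/k$.

Let $Q=\mathcal P\cup\{i\}$. Let $Q_b\subseteq Q$ maximize $\det\Sigma_b$ among subsets of size $\min\{|Q|,2LT\}$, with ties broken by a rule that depends only on $Q$ and $b$. Put $R_b(i)=Q_b\setminus\{i\}$ and $X_i=\{b:i\in Q_b\}$.

If $i\notin Q_b$, apply (3) to $Q_b\cup\{i\}$. By maximality, $i$ has the smallest of the $2LT+1$ values of $\sigma_b$. Hence $\sigma_b(i|Q_b)\le1/(2L)$, and so $\tau_b(i|Q_b)\le1/L$. Also, given $Q$, the device $i$ is uniform in $Q$. By (3) applied to each $Q_b$, the sum in (b) has mean at most $n/|Q|\le2n/\ell$.

By Markov's inequality, (a) and (b) hold together with probability at least $1/2$. Fix $(\mathcal P,B_0)$ for which this remains true, and let $G$ be the set of devices outside $\mathcal P$ that satisfy both. ∎

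For $i\in G$ and $0<t\le1$, property (a) implies

$$\#\{b:\tau_b(i|B_0)>t\}\le2a/t.\tag{5}$$

Call block $b$ *heavy* for $i$ if $\tau_b(i|B_0)>1/L$. There are at most

$$w=2aL$$

heavy blocks. A set $B\supseteq B_0$ with $i\notin B$ *masks* such a block if either $\tau_b(i|B)\le2/L$ or $B\supseteq R_b(i)$.

**Lemma 3.** *If $B$ masks every heavy block of $i\in G$, then*

$$K(i|B)\le3Ma/L+M\xi,\qquad \xi=8(1+PT)\,n/\ell.\tag{6}$$

*If $n\le\ell/16$, one may instead take $\xi=128(n/\ell)^2$, with no power constraint. Moreover, if $j\le\ell/4$ and*

$$256\,jnTL^2\le k^2,\tag{7}$$

*then some $B$ with $|B|\le k/2$ masks all heavy blocks of $j$ devices of $G$.*

*Proof.* A block with $\tau_b(i|B)\le2/L$ satisfies

$$\phi(\tau_b(i|B))\le L^{-1}\min\{2,\tau_b(i|B_0)\}\le3\sigma_b(i|B_0)/L.$$

These blocks contribute at most $3Ma/L$ to (4). Every other block lies in $X_i$ and has $B\supseteq R_b(i)$. Since $\phi(\tau)\le\tau\le(1+PT)\sigma$, property (b) gives the first value of $\xi$. If $n\le\ell/16$, each term in (b) is at most $1/2$, so $\tau\le2\sigma$. Then $\sum\tau^2/2\le128(n/\ell)^2$.

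For the last claim, take any $j$ devices of $G$ and add to $B_0$ the sets $R_b(i)$ for all their heavy blocks. This adds at most $2jwLT\le k/4$ devices. ∎

### C. Masking many blocks at once

To improve on Lemma 3, each interferer must serve several blocks. We first discretize the signals.

Fix a cutoff $\bar\tau\in[1/L,1]$ and put $y_b^i=\Sigma_b(B_0)^{-1/2}x_b^i$, so that $\|y_b^i\|^2=\tau_b(i|B_0)$. By the volume bound for nets, the ball $\{y\in\mathbb C^T:\|y\|^2\le\bar\tau\}$ splits into at most $(25\bar\tau L)^T$ pieces of diameter at most $L^{-1/2}$. A *cell* is a pair consisting of a block and a piece. The set $\mathcal E$ of cells satisfies

$$|\mathcal E|\le n(25\bar\tau L)^T.\tag{8}$$

For $i\in G$, let $F_i$ be the set of cells containing the vectors $y_b^i$ with $1/L<\|y_b^i\|^2\le\bar\tau$. Then $|F_i|\le w$.

Suppose a cell of $F_i$ also belongs to $F_u$ for $L$ devices $u\in B\cap G$. Taking $c_u=1/L$ for these devices in (2), with $B_0$ as the base set, gives $\tau_b(i|B)\le2/L$. So *covering a cell $L$ times masks its block*.

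Covering one set $F_i$ in this way may take $wL$ devices. The next lemma covers most of $j$ such sets at the same cost, up to an absolute constant. Its proof is in the spirit of dependent random choice [15]. A related supersaturation result for covering a single set appears in [16].

**Lemma 4.** *Let $g,w\ge1$, and let $j\ge1$ and $L\ge2\ln(4jw)$ be integers. Let $F_u\subseteq\mathcal E$, for $u\in G$, satisfy $|F_u|\le w$, and let $|\mathcal E|\le gw^2$. Put $H=\ln(16gj)$ and suppose that*

$$|G|\ge wL\exp\big(300j^2\sqrt g\,H\big).$$

*Then there are $j$ distinct targets in $G$, and a set $J\subseteq G$ of at most $1024wL$ non-targets, with the following property. For each target $i$, all but at most $w/j$ cells of $F_i$ belong to $F_u$ for at least $L$ devices $u\in J$.*

*Proof.* Put $\eta=1/(16j)$ and $\theta=\eta w^{3/2}/(16jH)$. For a probability distribution $\mu$ on $G$, write $\mu[e]=\mu\{u:e\in F_u\}$. Note that $\sum_e\mu[e]\le w$.

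*Step 1: a distribution with stable cell frequencies.* Let $\nu_0$ be uniform on $G$, and let $\nu$ minimize

$$\Psi(\mu)=\sum_e\sqrt{\mu[e]}+\theta D(\mu\|\nu_0).$$

By Cauchy–Schwarz, $\Psi(\nu)\le\Psi(\nu_0)\le\sqrt g\,w^{3/2}$. Discard the devices with $\nu(u)=0$ and the cells with $\nu[e]=0$. On the remaining face of the simplex, $\Psi$ is differentiable at $\nu$. Hence there is a number $\chi$ such that every remaining $u$ satisfies

$$\sum_{e\in F_u}\frac1{2\sqrt{\nu[e]}}+\theta\ln\frac{\nu(u)}{\nu_0(u)}=\chi.\tag{9}$$

Averaging (9) under $\nu$ gives $\chi\le\Psi(\nu)$. Therefore

$$\nu(u)\le\nu_0(u)\exp\big(256j^2\sqrt g\,H\big).\tag{10}$$

For any $\mu$ on the remaining devices, (9) also gives the identity

$$0\le\Psi(\mu)-\Psi(\nu)=\theta D(\mu\|\nu)-\sum_e\frac{\big(\sqrt{\mu[e]}-\sqrt{\nu[e]}\big)^2}{2\sqrt{\nu[e]}}.$$

A cell with $\mu[e]<\nu[e]/4$ contributes at least $\sqrt{\nu[e]}/8$ to the sum. Consequently,

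$$\sum_{e:\ \nu[e]\le1/w,\ \mu[e]<\nu[e]/4}\nu[e]\le\frac{8\theta}{\sqrt w}\,D(\mu\|\nu).\tag{11}$$

*Step 2: tilting toward random targets.* Call a cell *common* if $\nu[e]>1/w$, *rare* if $\nu[e]<\eta/(gw)$, and *medium* otherwise. The values $\nu[e]$ of the rare cells sum to at most $\eta w$. Let $\psi_i(u)$ be the maximum of $1$ and the numbers $1/(w\nu[e])$ over medium cells $e\in F_i\cap F_u$. Then $1\le\psi_i\le\exp(H)$.

Draw $i_1,\dots,i_{2j}$ independently from $\nu$. Define distributions

$$\mu\propto\nu\prod_{r}\psi_{i_r},\qquad \mu_r\propto\nu\prod_{r'\ne r}\psi_{i_{r'}}.$$

Each is at most $\exp(2jH)\,\nu$ pointwise, so $D(\mu_r\|\nu)\le2jH$. Call a medium cell *depleted for $r$* if $\mu_r[e]<\nu[e]/4$. By (11), the values $\nu[e]$ of these cells sum to at most $\eta w$.

The draw $i_r$ is independent of $\mu_r$. So the expected number of cells of $F_{i_r}$ that are rare or depleted for $r$ is at most $2\eta w$. Further, $\mu=\mu_r\psi_{i_r}/\zeta_r$, where

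$$\zeta_r\le1+\sum_{e\in F_{i_r}\text{ medium}}\frac{\mu_r[e]}{w\nu[e]},\qquad\text{so}\qquad \mathbb E[\zeta_r\mid\mu_r]\le1+\frac1w\sum_e\mu_r[e]\le2.$$

Call $r$ *good* if $\zeta_r\le16$, at most $w/j$ cells of $F_{i_r}$ are rare or depleted for $r$, and $i_r$ differs from the other draws. By Markov's inequality and (10), these conditions fail with probabilities at most $1/8$, $1/8$ and $1/4$. Hence some outcome has at least $j$ good indices. Fix it, and use $j$ of them as targets.

If $r$ is good and $e\in F_{i_r}$ is medium and not depleted for $r$, then

$$\mu[e]\ge\frac{\nu[e]}4\cdot\frac1{w\nu[e]}\cdot\frac1{16}=\frac1{64w}.$$

Including the common cells, all but $w/j$ cells of each target satisfy $\mu[e]+\nu[e]\ge1/(64w)$.

*Step 3: sampling the interferers.* Put each non-target $u$ into $J$ independently with probability $\pi_u=256wL(\mu(u)+\nu(u))$. By (10) and the assumed size of $G$, this expression is at most $1/j$ for every $u$.

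Each cell found in Step 2 is then covered at least $4L-1\ge3L$ times in expectation. It is covered fewer than $L$ times with probability at most $\exp(-2L/3)\le1/(4jw)$, and there are at most $jw$ such cells. Also $|J|\le1024wL$ with probability at least $1/2$. Both requirements therefore hold with positive probability. ∎

### D. Worst-case user identification cost

**Theorem 1.** *Fix $T$, $M$, $P$ and $\epsilon$, and let $k=\Theta(\ell^\alpha)$. As $\ell\to\infty$,*

$$n_0^*=\begin{cases}\Theta\big(k^{4/3}(\ln\ln k)^{2/3}\big),&0<\alpha\le3/4,\\[2pt] \Theta(\ell\ln\ell),&3/4<\alpha<1.\end{cases}$$

*For $\alpha<3/4$, the lower bound holds with no power constraint.*

*Proof.* The upper bounds follow from Proposition 1 in Section IV. We prove the lower bounds.

Let $\alpha\le3/4$ and write $\omega=\ln\ln k$. Suppose a scheme has $n\le\delta k^{4/3}\omega^{2/3}$, where $\delta<1$ is a small constant and $k$ is large. Append silent blocks so that $n\sim\delta k^{4/3}\omega^{2/3}$. Take

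$$L=\lceil(k/\omega)^{1/3}\rceil,\qquad j=\lfloor(\ln k)^{1/(T+3)}\rfloor,\qquad\bar\tau=j/L.$$

Then $a/L\sim16\delta\omega$, $wL\sim32\delta k$ and $w^2\sim1024\delta n$.

By (8), $|\mathcal E|\le gw^2$ with $g=(25j)^T/\delta$. The exponent in Lemma 4 is $O(j^{2+T/2}\ln j)=o(\ln k)$, while $|G|\ge ck^{4/3}$. So Lemma 4 applies and gives $j$ targets and a set $J$.

Each target has at most $w/j$ insufficiently covered cells. By (5), it also has at most $2a/\bar\tau=w/j$ blocks above the cutoff. Let $B$ consist of $B_0$, $J$ and the sets $R_b(i)$ for all these remaining blocks. For small $\delta$,

$$|B|\le k/4+(1024+4T)wL\le k/2.$$

The set $B$ masks every heavy block of every target. By (6),

$$K(i|B)\le49M\delta\omega+O(\omega^{2/3}).$$

But Lemma 1 with $s=j$ requires this bound to be at least $\frac{1-\epsilon}{2(T+3)}\,\omega-O(1)$. This is a contradiction for small $\delta$. If $\alpha<3/4$, then $n=o(\ell)$, so we may use the second value of $\xi$, which does not involve $P$.

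Now let $\alpha>3/4$. We may assume $n\le\ell\ln\ell$. Take $L=\lceil\ell\ln\ell/k\rceil$ and $j=\lfloor k^\delta\rfloor$ with $0<\delta<4-3/\alpha$. Then (7) holds for large $k$, and $a/L\le16$. Lemmas 1 and 3 give

$$48M+8M(1+PT)\,n/\ell\ \ge\ \tfrac{1-\epsilon}2\,\delta\ln k-O(1).$$

Hence $n\ge c\,\ell\ln\ell$. ∎

**Theorem 2.** *Fix $T$, $M$, $P$ and $\epsilon$. For all sufficiently large $\ell$, all $2\le k\le\sqrt\ell$ and all $0\le d\le k/16$,*

$$c\left[k\ln\ell+k^{4/3}\Big(\frac{\ln\ell}{(d+1)\ln k}\Big)^{1/3}\right]\le n_d^*\le C\left[k\ln\ell+k^{4/3}\Big(\frac{\ln\ell\,\ln^2(d+2)}{d+1}\Big)^{1/3}\right].$$

*Proof.* The upper bound again follows from Proposition 1.

By Lemma 2(a) and (4), every $i\in G$ has $K(i|B_0)\le M(1+PT)a$. Apply Lemma 1 with $s=\lfloor\ell/(16d+4)\rfloor\ge\lfloor\sqrt\ell/2\rfloor$. This gives $a\ge c\ln\ell$, which is the first term of the lower bound. In particular $a\ge1$.

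For the second term, fix a constant $s$ with $\frac{1-\epsilon}2\ln s-\ln2>2$. Put

$$j=(4d+1)s,\qquad\Lambda=\ln\ell/\ln k,\qquad L=\lceil3Ma\rceil.$$

We must show that $ja^3\ge ck\Lambda$. Suppose instead that $ja^3\le\delta k\Lambda$ for a small constant $\delta$. Since $a\ge c\Lambda$, we get $ja^2\le C\delta k$. Hence $L+j\le k/2$ and $n\le k^{3/2}\le\ell^{3/4}$, so the right side of (6) is at most $2$. To contradict Lemma 1, it suffices to mask the heavy blocks of $j$ targets with at most $k/2$ devices.

Take $\bar\tau=1$. By (8), $1+|\mathcal E|\le k^{C_1}$ for a constant $C_1$ that does not depend on $\delta$. Let $r=\lfloor\Lambda/(3C_1)\rfloor$. If $r=0$, then $\Lambda$ is bounded, so (7) holds for small $\delta$ and Lemma 3 finishes the proof.

If $r\ge1$, we use the counting argument known from cover-free families [11]. There are at most $k^{C_1r}\le\ell^{1/3}$ sets of at most $r$ cells. Call such a set *scarce* if it lies in $F_u$ for at most $k$ devices $u\in G$. At most $k\ell^{1/3}\le\ell^{5/6}$ of the sets $F_u$ contain a scarce set. Choose $j$ targets in $G$ whose sets contain none.

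Split each target's set $F_i$ into at most $w/r+1$ groups of at most $r$ cells. Each group lies in $F_u$ for more than $k\ge L+j$ devices, so we can add $L$ non-targets that contain it to $B_0$. Also add $R_b(i)$ for each of the at most $2a$ blocks of each target above the cutoff. All heavy blocks are now masked. The number of added devices is at most

$$j(w/r+1)L+4jaLT\le C(ja^3/\Lambda+ja^2)\le C\delta k\le k/4.\qquad∎$$

**Remark 1.** For exact recovery, Theorem 2 gives $n_0^*=\Theta(k\ln\ell)$ when $k=O(\ln^2\ell)$. It gives $n_0^*/(k\ln\ell)\to\infty$ when $k/(\ln^2\ell\,\ln k)\to\infty$. The penalty in order is therefore invisible in the regime $k=\Theta(1)$ of [1]. It also disappears when $d$ is a constant fraction of $k$, which is the partial-recovery criterion of [1].

**Remark 2.** For $d=0$, these converses hold even if the BS is told $k-1$ of the active devices. They do require the preambles to be fixed before the active set is chosen. Suppose instead that preambles are assigned by a secret uniform permutation, known to the BS and independent of the active set. Then every active set has the average error probability, and $O(k\ln\ell)$ channel-uses suffice (Section IV-A). For $0<\alpha\le3/4$, such secrecy saves a factor of at least $k^{1/3-o(1)}$.

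## IV. Practical Schemes for User Identification

We take $T=M=1$. For other fixed $T$ and $M$, use one antenna and one channel-use per block.

In Sections IV-A to IV-C we assume without loss of generality that $P\le1$, and we use the threshold $\gamma=1$. A slot with total transmitted power $y$ gives $Z_t=1$ with probability

$$f(y)=e^{-1/(1+y)}.$$

The function $f$ is increasing, and $f'\ge1/11$ on $[0,1]$.

The preambles are concatenations of *layers*. A $(q,w,\rho)$-layer has $w$ frames of $q$ slots. Each device is On, with power $\rho$, in exactly one slot of each frame. In a *random layer* these slots are chosen independently and uniformly. All layers are fixed in advance, and there is no feedback.

### A. N-COMP based screening

The first layer uses the Noisy Combinatorial Orthogonal Matching Pursuit (N-COMP) rule of Chan *et al.* [17]. Put $\beta=f(P)-f(0)$, and take $q=\lceil8k/\beta\rceil$, $w=\lceil C\ln\ell\rceil$ and $\rho=P$.

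Fix disjoint sets $A$ and $R$ of size $k$. In a random layer, given the slots of $A$, each of the $kw$ choices made by $R$ hits one of them with probability at most $\beta/8$. More than $\beta kw/4$ choices do so with probability at most $e^{-kw\beta^2/32}$. There are at most $\ell^{2k}$ pairs $(A,R)$. So some layer has the property that, for every $A$, fewer than $k$ inactive devices share more than $\beta w/4$ slots with $A$.

Let $U$ be the set of devices for which the average of $Z_t$ over their slots is at least $f(0)+\beta/2$. This average has mean at least $f(0)+\beta$ for an active device. It has mean at most $f(0)+\beta/4$ for an inactive device that shares at most $\beta w/4$ slots with $A$. By Hoeffding's inequality, for every $A$,

$$A\subseteq U\quad\text{and}\quad|U|<2k,$$

except with probability $\ell e^{-w\beta^2/8}\le\epsilon/(4\ell)$.

For a fixed $A$ and a random layer, the probability that any inactive device shares more than $\beta w/4$ slots with $A$ is at most $\ell e^{-w\beta^2/32}$. So this layer alone gives vanishing *average* error with $O(k\ln\ell)$ channel-uses.

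### B. Successive halving of the undecided set

The decoder keeps a set $U$ of undecided devices and a set $A_1$ of devices declared active. Each later layer has a load limit $V$ and power $\rho=P/(1+V)$. A slot of $i\in U$ is *clean* if no other member of $U$ uses it and the number $v_t$ of members of $A_1$ that use it is at most $V$.

**Algorithm 1.**

1. Obtain $U$ by screening, and set $A_1=\emptyset$.
2. For each later layer, in order:
   - Find the clean slots of every device in $U$.
   - Decide each device that has at least $w/2$ clean slots. Declare it active if the average of $Z_t-f(\rho v_t)$ over these slots exceeds $\rho/22$, and inactive otherwise.
   - Remove the decided devices from $U$, and add those declared active to $A_1$.
3. Output $A_1$, padded or truncated arbitrarily to size $k$.

Suppose no error has yet occurred, so that $A_1=A\setminus U$. In a clean slot of $i$, the mean of $Z_t-f(\rho v_t)$ is $0$ if $i$ is inactive. It is at least $\rho/11$ if $i$ is active, because $\rho(v_t+1)\le1$. For a fixed $A$, the outputs of this layer are independent of the earlier ones. Each decision is therefore wrong with conditional probability at most

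$$\exp(-w\rho^2/484).\tag{12}$$

The next lemma gives layers that halve $U$. They are similar to the selectors of [18], with an added limit on the load from devices already identified.

**Lemma 5.** *For an integer $1\le m<2k$ and a sufficiently large constant $C$, let*

$$q=\Big\lceil2^{17}m+\Big(\frac{k^2m\ln(2m)}{\ln\ell}\Big)^{1/3}\Big\rceil,\qquad V=\frac{32k}q,\qquad w=\Big\lceil C\Big(\frac{q\ln\ell}m+(1+V)^2\ln(2m)\Big)\Big\rceil.$$

*There is a layer with these parameters such that, for all disjoint $U$ and $A_1$ with $|U|<2m$ and $|A_1|\le k$, fewer than $m$ members of $U$ have fewer than $w/2$ clean slots.*

*Proof.* Take a random layer. If the property fails, there is a set $R\subseteq U$ of size $m$ for which more than $mw/2$ slot choices are not clean. One of two events then occurs.

In the first, at least $mw/4$ choices of $R$ coincide with a choice of another member of $U$. Reveal the choices of $U\setminus R$ first, and then those of $R$ one at a time. At least $mw/8$ choices of $R$ must hit a slot revealed earlier, and each does so with conditional probability at most $2m/q\le2^{-16}$. This event has probability at most $2^{mw}2^{-2mw}=2^{-mw}$. There are at most $(\ell+1)^{3m}$ pairs $(U,R)$.

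In the second, at least $mw/4$ distinct slots of $R$ are each used by more than $V$ members of $A_1$. Then at least $8kwm/q$ choices of $A_1$ hit slots of $R$. Given the slots of $R$, this count is a sum of independent indicators with mean at most $kwm/q$. It reaches $8kwm/q$ with probability at most $2^{-8kwm/q}$. There are at most $(\ell+1)^{3k}$ pairs $(R,A_1)$.

Since $w\ge C(q/m)\ln\ell$, the two union bounds sum to less than $1$. ∎

The length of this layer is

$$qw\le C\Big(\frac{q^2\ln\ell}m+\frac{k^2\ln(2m)}q\Big)\le C\Big[m\ln\ell+k^{4/3}\Big(\frac{\ln\ell\,\ln^2(2m)}m\Big)^{1/3}\Big].$$

By (12), if the constant in $w$ is large enough, all decisions in this layer are correct except with probability $\epsilon/(8m)$.

Use one such layer for each power of two $m$, starting from the one in $[k,2k)$ and descending to some $m_1$. At the end $|U|<m_1$ and no decision is wrong, except with probability $\epsilon/(4\ell)+\epsilon/(4m_1)$. Summing over $m$, the total length, including screening, is at most

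$$C\Big[k\ln\ell+k^{4/3}\Big(\frac{\ln\ell\,\ln^2(2m_1)}{m_1}\Big)^{1/3}\Big].\tag{13}$$

### C. Completing the identification

**Proposition 1.** *The upper bounds of Theorems 1 and 2 are attained by OOK preambles with layer-dependent power, a one-bit energy detector with a fixed threshold, and a decoder that uses $O(\ell\ln\ell+kn)$ operations. In the setting of Theorem 1, the worst-case error tends to zero.*

*Proof.* For Theorem 2, let $m_1$ be the largest power of two not exceeding $d+1$. At most $d$ devices remain undecided, and (13) is the required bound.

For Theorem 1 with $\alpha\le3/4$, choose $m_1\in[\ln^2\ell,2\ln^2\ell)$. Then (13) is $o(k^{4/3})$. We finish with one layer of Kautz–Singleton type [9]. Let $q$ be a prime between $C(k^2\ln\ln k)^{1/3}$ and twice this number, and let $r=\lceil\ln\ell/\ln q\rceil=O(1)$. Give each device a distinct polynomial over $\mathbb F_q$ of degree less than $r$. There are $w=q$ frames, indexed by $\mathbb F_q$, and a device's slot in frame $x$ is the value of its polynomial at $x$. Set $V=4rk/q$.

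Any two devices share fewer than $r$ slots. So a member of $U$ shares at most $rm_1\le q/4$ slots with the rest of $U$. Its slots carry a total load of at most $rk$ from $A_1$, so at most $q/4$ of them exceed the limit $V$. Every member of $U$ therefore has at least $q/2$ clean slots and is decided.

By (12), each decision fails with probability at most $\exp(-cq^3/k^2)\le(\ln k)^{-3}$ when $C$ is large. There are $O(\ln^2k)$ decisions, so the total error tends to zero. The layer has length $q^2=O(k^{4/3}(\ln\ln k)^{2/3})$.

For $\alpha>3/4$, give each device $\lceil C\ln\ell\rceil$ slots of its own and apply the screening test.

Screening takes $O(\ell\ln\ell)$ operations. Each later layer takes $O((k+q)w)$, since it involves only the fewer than $2k$ devices that passed screening. The decoder may stop with an error if $2k$ or more pass. ∎

### D. Identification with i.i.d. preambles

The scheme of [1] uses a single On power and i.i.d. Bernoulli preambles. It also reaches the exponent $4/3$ if it is tuned so that about $k^{1/3}$ active devices are On in each slot.

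**Proposition 2.** *Let $k$ be sufficiently large. Draw the preamble entries independently, equal to $\sqrt P$ with probability $p=k^{-2/3}$ and to $0$ otherwise. Put $V=kp$, $\gamma=1+PV$ and $n=\lceil Ck^{4/3}\ln\ell\rceil$. With probability at least $1-1/\ell$ over the draw, ML detection from the bits $Z_t$ has worst-case error at most $1/\ell$.*

*Proof.* Let $v_t(A)$ be the number of members of $A$ that are On in slot $t$. Suppose $|A\setminus A'|=j$. The difference $X_t=v_t(A)-v_t(A')$ is a sum of $j$ independent symmetric variables with values in $\{0,\pm1\}$. Its variance $u$ lies in $[jp,2jp]$, and $\mathbb EX_t^4\le u+3u^2$. By the Paley–Zygmund inequality and integrality,

$$\Pr\big(X_t^2\ge\max\{1,jp/2\}\big)\ge\frac{u}{4+12u}\ge\frac{\min\{1,jp\}}{16}.$$

The variables $X_t$ depend only on the pair $(A\setminus A',A'\setminus A)$, which has at most $\ell^{2j}$ values. Also $n\min\{1,jp\}\ge Cj\ln\ell$. By a Chernoff bound and a union bound, except with probability $1/(2\ell)$, every pair $A\ne A'$ has at least $n\min\{1,jp\}/32$ such slots.

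Call slot $t$ *atypical* for $A$ if $v_t(A)\notin[V/2,2V]$. This has probability at most $2e^{-V/8}$. With $h=\lceil np/128\rceil$, a given $A$ has at least $h$ atypical slots with probability at most

$$(2en/h)^he^{-Vh/8}\le e^{-Vh/16}.$$

Since $Vh\ge Ck\ln\ell/128$, no $A$ has that many, except with probability $1/(2\ell)$.

Each pair thus has at least $n\min\{1,jp\}/64$ slots that are typical for both sets and satisfy $X_t^2\ge\max\{1,jp/2\}$. The function $v\mapsto e^{-\gamma/(1+Pv)}$ has derivative at least $c/V$ on $[V/2,2V]$. The Bhattacharyya distance between two Bernoulli laws is at least half the squared difference of their means. So the laws of the bits satisfy

$$d_{\rm B}(A,A')\ge c\,njp/V^2=c\,jn/k^{4/3}\ge4j\ln\ell.$$

By (1), the error is at most $\sum_{j\ge1}\ell^{-2j}\le1/\ell$. ∎

## V. Coherence Time and Multiple Antennas

We now let $T$ and $M$ be arbitrary. Constants in this section depend only on $\epsilon$ and $P$. We use twice the following elementary fact: for each $c>0$ there is $c'>0$ such that

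$$1-(1-e^{-cu})^2\le e^{-c'u}\qquad\text{for all }u\ge1.\tag{14}$$

**Lemma 6.** *Let $g_1,\dots,g_m$ be independent $\mathcal{CN}(0,I_T)$ vectors, where $m\ge1$, and let $z_i\in\{\pm1\}$. For an absolute constant $c>0$,*

$$\Pr\Big(\big\|\textstyle\sum_iz_ig_ig_i^*\big\|_F^2<cmT^2\Big)\le e^{-cT\min\{m,T\}}.$$

*Proof.* If $T=1$, the sum has a log-concave density and variance $m$. Such a density is at most $m^{-1/2}$ [19]. So the sum has modulus below $\sqrt m/4$ with probability at most $1/2$.

If $T\ge2$, put $t=\lfloor T/2\rfloor$, $u=\min\{t,m\}$ and $v=\max\{t,m\}$. An off-diagonal $t\times t$ submatrix of the sum has the law of $XY^*$, where $X$ and $Y$ are independent $t\times m$ standard complex Gaussian matrices. Integrating over $Y$ gives

$$\mathbb E\,e^{-\|XY^*\|_F^2/v}=\mathbb E\det(I+XX^*/v)^{-t}.$$

View $X$ as $u$ vectors in $\mathbb C^v$, and let $\chi_r$ be the squared distance of the $r$th vector from the span of the earlier ones. The $\chi_r$ are independent Gamma variables with shapes $v-r+1$. By Gram–Schmidt, the determinant is at least $\prod_r(1+\chi_r/v)$.

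For $r\le\lceil u/2\rceil$ the shape is at least $v/2$, so $\Pr(\chi_r<v/4)\le e^{-v/16}$. By (14),

$$\mathbb E(1+\chi_r/v)^{-t}\le1-(1-e^{-t/16})\big(1-(4/5)^t\big)\le e^{-c't}.$$

Hence $\mathbb E\,e^{-\|XY^*\|_F^2/v}\le e^{-c'tu/2}$. Markov's inequality gives $\Pr(\|XY^*\|_F^2<c'tuv/4)\le e^{-c'tu/4}$. Since $tuv=mt^2$, the claim follows. ∎

**Theorem 3.** *Let $\lambda=\ln(\ell TM)$ and*

$$\Gamma=T+\frac kT+\min\Big\{\frac{\ell}{\sqrt M},\ \frac{k^{4/3}}{M^{2/3}T^{1/3}}\Big\}.$$

*There is a constant $k_0$ such that, for all $T,M\ge1$ and $k_0\le k\le\ell/2$,*

$$c\,\Gamma/\lambda\le n_0^*\le C\lambda^8\,\Gamma.$$

*Proof. Converse.* Clearly $n\ge T$. Suppose $n$ is at most $\delta$ times the minimum in $\Gamma$, for a small constant $\delta$. Take $L=\lceil3Ma\rceil$, and let $j=s$ be the constant from the proof of Theorem 2. We have $M^2n^3T\le\delta^3k^4$ and $nT\le\sqrt{n^3T}\le\delta^{3/2}k^2$. Since $L^2\le2+2(48Mn/k)^2$, condition (7) holds. Also $n\le\ell/16$ and $128M(n/\ell)^2\le1$. Lemma 3 then gives $s$ targets with $K(i|B)\le2$, which contradicts Lemma 1.

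For the term $k/T$ we may assume $N\le k$. The matrices $\Sigma_b(A)-I$ are described by $NT^2$ real numbers of modulus at most $kP$. Quantize each with step $1/(2T\sqrt{MN})$. This gives at most $e^{CNT^2\lambda}$ classes of active sets. Two sets in one class, with covariances $\Sigma_b$ and $\Sigma_b'$, have symmetrized divergence

$$M\sum_b\operatorname{tr}\big[\Sigma_b'^{-1}(\Sigma_b-\Sigma_b')\Sigma_b^{-1}(\Sigma_b-\Sigma_b')\big]\le M\sum_b\|\Sigma_b-\Sigma_b'\|_F^2\le1.$$

By Fano's inequality, each class contains at most $C$ sets. Since $\binom\ell k\ge2^k$, we get $NT^2\lambda\ge ck$, that is, $n\ge ck/(T\lambda)$.

*Achievability.* We use ML detection, whose pairwise analysis for Gaussian signals goes back to [20]. Choose $(V_0,w_0,N_0)$ in one of two ways:

- (i) $V_0=T\sqrt M$, $\ w_0=1$, $\ N_0=\max\{1,\ell/V_0\}$.
- (ii) $V_0=\max\{T,(MT^2k)^{1/3}\}$, $\ w_0=\max\{1,k/V_0\}$, $\ N_0=w_0^2$.

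Both choices satisfy $Mw_0T^2\ge V_0^2$, and the better one satisfies $TN_0+k/T\le\Gamma$. Set

$$V=\lceil\lambda^2V_0\rceil,\quad w=\lambda^8w_0,\quad N=\lceil\lambda^8(N_0+k/T^2)\rceil,\quad p=\frac wN,\quad\rho=\frac{c_0}{V\lambda},$$

where $c_0$ is a small constant. Then $p\le1$, $n\le C\lambda^8\Gamma$ and $\ln N=O(\lambda)$.

Each device is On in each block independently with probability $p$. When On, it sends $\sqrt\rho\,g_b^i$, where the $g_b^i$ are independent $\mathcal{CN}(0,I_T)$ vectors. Call a block *calm* for $A$ if at most $V$ members of $A$ are On in it. We show that three properties hold with probability tending to one as $\lambda\to\infty$.

*First, the power constraint holds, and $\Sigma_b(A)\preceq2I$ in every calm block.* All entries of all $g_b^i$ have squared modulus at most $C\lambda$ with high probability. A $T\times v$ standard Gaussian matrix has norm at most $C(\sqrt T+\sqrt v+x)$, except with probability $Ce^{-x^2}$ [21]. Take $x^2=CV\lambda$, and a union bound over all blocks and all sets of at most $V$ devices. For each of them, $\|\sum_i g_b^ig_b^{i*}\|\le CV\lambda$. The property follows when $c_0$ is small.

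*Second, every $A$ has at most $w/\lambda$ blocks that are not calm.* In case (i), $\ell p\le V_0$. So no block has more than $V$ devices On, except with probability $N2^{-V}$. In case (ii), $kp\le V_0$ and $Vw\ge\lambda^{10}k$. The failure probability is then at most $\ell^k(N2^{-V})^{w/\lambda}$, which tends to zero.

*Third, for every $z\in\{0,\pm1\}^\ell$ with $j$ nonzero entries, $1\le j\le2k$, at least $cN\min\{1,jp\}$ blocks satisfy*

$$\Big\|\sum_{i\text{ On in }b}z_ig_b^ig_b^{i*}\Big\|_F^2\ge cT^2\max\{1,jp\}.\tag{15}$$

If $jp\le1$, Lemma 6 shows that each block satisfies (15) with probability at least $cjp$. By a Chernoff bound, the property fails for this $z$ with probability at most $e^{-cjw}$.

If $jp>1$, put $u=\min\{jp,T^2\}$. At least $jp/2$ devices in the support of $z$ are On, except with probability $e^{-jp/8}$. By Lemma 6 and (14), each block violates (15) with probability at most $e^{-c'u}$. For a small constant $\eta$, fewer than $\eta N$ blocks satisfy (15) with probability at most

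$$\sum_{r<\eta N}\binom Nr e^{-c'u(1-\eta)N}\le e^{-c'uN/2}.$$

In both cases the failure probability is at most $\exp(-c\min\{jw,NT^2\})\le e^{-cj\lambda^8}$. A union bound over the at most $(2\ell)^j$ vectors $z$, and over $j$, proves the third property.

Fix preambles with all three properties. For $I\preceq\Sigma,\Sigma'\preceq2I$, put $\bar\Sigma=(\Sigma+\Sigma')/2$ and $E=\frac12\bar\Sigma^{-1/2}(\Sigma-\Sigma')\bar\Sigma^{-1/2}$. The Bhattacharyya distance between the corresponding Gaussian laws is

$$-\tfrac12\ln\det(I-E^2)\ge\tfrac12\|E\|_F^2\ge\|\Sigma-\Sigma'\|_F^2/32.$$

Let $|A\triangle A'|=j$, and apply the third property to $z=\mathbf 1_A-\mathbf 1_{A'}$. Since $N\min\{1,jp\}\ge w$, at least half of the resulting blocks are calm for both sets when $\lambda$ is large. Therefore

$$d_{\rm B}(A,A')\ge cM\rho^2T^2jw\ge cj\lambda^2.$$

By (1), the worst-case error is at most $\sum_{j\ge1}\ell^je^{-cj\lambda^2}$. This is below $\epsilon$ when $k_0$ is large. ∎

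**Remark 3.** We have $\Gamma=O(T)$ exactly when $k=O(T^2)$ and $M=\Omega(k^2/T^2)$. This agrees with the quadratic scaling found for a single block in [6]. At the other extreme, for $\ell\ge k^2$, the last term of $\Gamma$ falls to order $k$ only when $M^2T$ reaches order $k$.

## VI. Conclusion

We have determined the order of the number of channel-uses needed to identify every possible active set over the non-coherent Rayleigh fading MnAC. For $k=\Theta(\ell^\alpha)$ it is $k^{4/3}(\ln\ln k)^{2/3}$ up to $\alpha=3/4$, and beyond that point time division is order-optimal. OOK with one-bit energy detection and a simple decoder is order-optimal among all schemes when $T$ and $M$ are fixed. We have not optimized constants, and logarithmic gaps remain in Theorems 2 and 3. The cost when each device chooses privately among a few public preambles is also left open.

## References

[1] J. Robin and E. Erkip, "Non-coherent active device identification for massive random access," arXiv:2303.06266, 2023.

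[2] X. Chen, T.-Y. Chen, and D. Guo, "Capacity of Gaussian many-access channels," *IEEE Trans. Inf. Theory*, vol. 63, no. 6, 2017.

[3] J. Robin and E. Erkip, "Capacity bounds and user identification costs in Rayleigh-fading many-access channel," in *Proc. IEEE ISIT*, 2021.

[4] J. Robin and E. Erkip, "Towards efficient device identification in massive random access: A multi-stage approach," arXiv:2404.09062, 2024.

[5] A. Coja-Oghlan, M. Hahn-Klimroth, L. Hintze, D. Kaaser, L. Krieg, M. Rolvien, and O. Scheftelowitsch, "Noisy group testing via spatial coupling," arXiv:2402.02895, 2024.

[6] A. Fengler, S. Haghighatshoar, P. Jung, and G. Caire, "Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver," *IEEE Trans. Inf. Theory*, vol. 67, no. 5, 2021.

[7] L. Ramesh, C. R. Murthy, and H. Tyagi, "Phase transitions for support recovery from Gaussian linear measurements," arXiv:2102.00235, 2021.

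[8] G. Dueck, "Maximal error capacity regions are smaller than average error capacity regions for multi-user channels," *Probl. Control Inf. Theory*, vol. 7, 1978.

[9] W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inf. Theory*, vol. 10, 1964.

[10] A. G. D'yachkov and V. V. Rykov, "Bounds on the length of disjunctive codes," *Probl. Peredachi Inf.*, vol. 18, no. 3, 1982.

[11] Z. Füredi, "On $r$-cover-free families," *J. Combin. Theory Ser. A*, vol. 73, no. 1, 1996.

[12] T. Ericson and L. Györfi, "Superimposed codes in $\mathbb R^n$," *IEEE Trans. Inf. Theory*, vol. 34, no. 4, 1988.

[13] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Proc. ITCS*, 2015.

[14] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.

[15] J. Fox and B. Sudakov, "Dependent random choice," *Random Structures & Algorithms*, vol. 38, 2011.

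[16] Z. Hunter, A. Milojević, B. Sudakov, and I. Tomon, "Disjoint pairs in set systems and combinatorics of low rank matrices," arXiv:2411.13510, 2024.

[17] C. L. Chan, P. H. Che, S. Jaggi, and V. Saligrama, "Non-adaptive probabilistic group testing with noisy measurements: Near-optimal bounds with efficient algorithms," in *Proc. Allerton Conf.*, 2011.

[18] A. De Bonis, L. Gąsieniec, and U. Vaccaro, "Optimal two-stage algorithms for group testing problems," *SIAM J. Comput.*, vol. 34, no. 5, 2005.

[19] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, 2007, Lemma 5.5.

[20] G. Tang and A. Nehorai, "Performance analysis for sparse support recovery," *IEEE Trans. Inf. Theory*, vol. 56, no. 3, 2010.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018, Theorem 4.4.5.
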